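# Workflow Portfolios over an Implicit Class: The Optimal Loss with O(λ) Pricing Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that runs several AI workflows on each task, and lets an imperfect selector pick the answer, must often discover those workflows through a pricing oracle. For a Plackett–Luce selector of strength $\lambda$, Abdolmaleki, Jasin and Wang (2026) combine the ellipsoid method with randomized rounding. They lose at most $c/e$ in net value, where $c$ is the selector's curvature, in addition to grid and optimization errors. We determine the smallest loss that pricing can guarantee. It is an explicit constant $\Delta(\lambda,K)<c/e$, where $K$ caps the run size. For example, $\Delta=(\lambda-1)/(4(\lambda+1))$ when $\lambda\le6$ and $K\ge2$. With an exact oracle, a deterministic algorithm attains this loss with no further error term. It makes $O(\lambda)$ calls, independently of the number of tasks, the workflow class and $K$. Any fixed improvement of the loss requires exponentially many calls, and attaining it requires $\Omega(\lambda)$ calls when $K\ge\lambda$. The guarantee also covers stochastic workflow outcomes.

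**Key words:** workflow portfolios; pricing oracle; concave coverage; Plackett–Luce selection; oracle complexity

## 1. Introduction

Different AI workflows fail on different tasks, so a firm can gain by running several and selecting among their answers. Each execution has a cost, however, and each wrong answer can mislead the selector. Moreover, the available workflows usually cannot be listed. The firm assigns prices to its tasks and asks a generator for a workflow that scores well at those prices. Every request involves a design search and an evaluation, so the number of requests matters.

Abdolmaleki, Jasin and Wang (2026), henceforth AJW, introduced this model. Their main guarantee for an implicit workflow class (their Theorem 4) gives expected net value at least

$$
\frac1\varrho\,\mathrm{OPT}-\varepsilon_{\rm ell}-\frac{c}{e}. \tag{1}
$$

Here $\varrho\ge1$ measures the coarseness of a grid of run sizes, $\varepsilon_{\rm ell}>0$ is an ellipsoid tolerance, and $c$ is the largest curvature of the selector on the grid. Their bound on the number of oracle calls is polynomial in the number of tasks, the run size, the encoding length and $\log(1/\varepsilon_{\rm ell})$.

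We ask: *How much value must be lost when workflows are accessible only through pricing, and how many calls are needed to lose no more?*

**Related literature.** At a fixed run size the problem is concave coverage with costs. The sharp results for concave coverage (Barman et al. 2021) concern explicit set systems and unbounded cardinality. Here the class is implicit, the reward changes with the run size, and the worst case turns out to occur at a small size.

**Our contributions.** First, we replace (1) by $\mathrm{OPT}-\Delta(\lambda,K)$, using $O(\lambda)$ exact calls (Theorem 1). The grid factor and the optimization error disappear, and the bound holds for the returned portfolio rather than in expectation. Approximate and unreliable oracles are allowed on the same terms as in AJW. Table 1 compares the losses at AJW's three initial estimates of selector strength.

*Table 1. Additive loss for $K=6$, taking $\varrho=1$ and ignoring $\varepsilon_{\rm ell}$.*

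| Data set | $\lambda$ | AJW's bound | Optimal loss $\Delta$ |
|---|---|---|---|
| HotpotQA | 1.7062 | 0.216 | 0.065 |
| ABCD | 2.9848 | 0.306 | 0.125 |
| Schema-Guided Dialogue | 7.2145 | 0.351 | 0.190 |

Second, we prove matching lower bounds (Theorem 2). The loss is optimal for every $\lambda>1$, every $K\ge2$ and every positive price of compute. The order of the number of calls is optimal when $K\ge\lambda$.

Third, for arbitrary concave recovery curves, we show that one call per execution slot already improves on the loss $c/e$ (Proposition 2). All our algorithms handle stochastic outcomes with one price per task, whereas AJW use a dual with exponentially many scenarios.

The absolute constant in our $O(\lambda)$ bound is large, and we have not optimized it. For $\lambda\le6$, a simpler algorithm attains the optimal loss with $K(K+1)/2$ calls.

**Organization of the paper.** Section 2 discusses earlier work, and Section 3 states the model. Section 4 analyzes the constant $\Delta$. Section 5 builds routines for a fixed run size, and Section 6 combines them. Section 7 gives the lower bounds, Section 8 treats estimated success probabilities, and Section 9 concludes. Proofs are in the appendices.

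## 2. Related Literature

*Workflow portfolios and selection.* The model, the pricing interface, the use of a grid of sizes and the amplification of an unreliable oracle come from AJW. Related work studies the choice of complementary proposers (Zhang et al. 2026) and best-of-$N$ selection with imperfect verifiers (Dorner et al. 2025, Iyengar 2026). The integral representation in the proof of Theorem 2 is of a kind familiar from best-of-$N$ analysis.

*Concave coverage and costs.* Barman et al. (2021) approximate concave coverage within the Poisson concavity ratio and prove matching NP-hardness for sublinear rewards. Fahrbach et al. (2026) accelerate their algorithm. Our $\Delta$ is an additive, binomial counterpart of that ratio. The distinction matters: a Poisson comparison at size two already loses $(\lambda-1)/(e(\lambda+1))$, which is $4/e$ times the optimal loss when $\lambda\le6$. Sviridenko et al. (2017) and Harshaw et al. (2019) treat a submodular reward minus a linear cost. For a perfect selector, the prices in our anchored routine are the weights of the latter paper's distorted greedy algorithm.

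*Boosting and greedy approximation.* The binomial potentials of Section 5.1 come from boost-by-majority (Freund 1995) and drifting games (Schapire 2001). Section 5.2 adapts the conditional gradient and relaxed greedy methods (Frank and Wolfe 1956, Jones 1992). Those methods approach the binomial benchmark only in the limit. Our main structural finding is that a potential method attains it exactly at the sizes where the loss is largest, while all other sizes have room for error.

*Lower bounds.* Hiding a good solution from an oracle algorithm goes back to Nemhauser and Wolsey (1978). The contrast between a partition and independent random sets underlies the reductions of Feige (1998) and Barman et al. (2021). We combine these ideas for a pricing oracle, and choose costs so that no other run size helps.

## 3. Model

### 3.1. Deployment setting

There are $n$ tasks and a finite nonempty class $\mathcal G$ of workflows. An execution of $g$ costs $c_g\ge0$ and solves task $i$ with probability $a_{ig}\in[0,1]$, independently of other executions. The deterministic model is the case $a_{ig}\in\{0,1\}$.

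A portfolio $\boldsymbol m\in\mathbb Z_+^{\mathcal G}$ has size $k(\boldsymbol m)=\sum_gm_g$ and is feasible if $k(\boldsymbol m)\le K$. Let $R_i(\boldsymbol m)$ be its number of correct answers on task $i$. If $r$ of $k$ answers are correct, the selector succeeds with probability $\psi_k(r)$. At cost price $\gamma\ge0$, the net value is

$$
\Pi(\boldsymbol m)=\frac1n\sum_{i=1}^n\mathbb E\,\psi_{k(\boldsymbol m)}(R_i(\boldsymbol m))-\gamma\sum_gc_gm_g,\qquad \Pi(\boldsymbol 0)=0.
$$

Its maximum over feasible portfolios is $\mathrm{OPT}$.

Unless stated otherwise, the selector is Plackett–Luce with strength $\lambda>1$. That is, $\psi_k(r)=h(r/k)$, where

$$
h(p)=\frac{\lambda p}{1+(\lambda-1)p}=\frac{(1+u)p}{p+u},\qquad u=\frac1{\lambda-1}.
$$

(At $\lambda=1$, a best singleton or the empty portfolio is optimal, and one call suffices.) The selector's advantage over uniform choice is the concave function

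$$
f(p)=h(p)-p=\frac{p(1-p)}{p+u}.
$$

Its maximum is $M=(\lambda-1)/(1+\sqrt\lambda)^2$, attained at $p=1/(1+\sqrt\lambda)$.

For a probability vector $q$ on the workflows, write $p_i(q)=\sum_gq_ga_{ig}$ and $c(q)=\sum_gq_gc_g$.

### 3.2. Access to the implicit class

A pricing call specifies prices $w\in\mathbb R_+^n$ and a tolerance $\delta\ge0$. It returns a workflow $g$, together with its column $(a_{ig})_i$ and its cost. The call is *accurate* if the score $\sum_iw_ia_{ig}-\gamma c_g$ is within $\delta$ of the maximum over the class. In that case,

$$
\sum_iw_ia_{ig}-\gamma c_g\ \ge\ \sum_iw_ip_i(q)-\gamma c(q)-\delta\qquad\text{for every }q. \tag{2}
$$

An *exact* oracle is always accurate with $\delta=0$.

## 4. Selector Strength and the Binomial Gap

Let $B_k(p)=\mathbb E\,h(\mathrm{Bin}(k,p)/k)$, with $B_0=0$. This is the selector's accuracy on $k$ independent answers, each correct with probability $p$. Define

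$$
D_k=h(1/k)-B_k(1/k),\qquad \Delta(\lambda,K)=\max_{1\le k\le K}D_k. \tag{3}
$$

Thus $D_k$ is the advantage of having exactly one correct answer over having one on average. Direct calculation gives

$$
D_1=0,\qquad D_2=\frac{f(1/2)}2=\frac{\lambda-1}{4(\lambda+1)},\qquad D_3=\frac{2(\lambda-1)(8\lambda+1)}{27(\lambda+2)(2\lambda+1)}.
$$

Put $\pi_{k,j}=\mathbb P\{\mathrm{Bin}(k,j/k)=j\}$.

**Lemma 1 (Gap estimates).**

(a) For $k\ge2$, we have $D_k=(1+u)f(1/k)I(k)$ and $I(k)\ge1/(3+ku-2/k)$, where

$$
I(t)=\int_0^1(1-x)^{1+tu}(1-x/t)^{t-2}\,dx\qquad(t\ge2).
$$

(b) For $1\le j\le k-1$, we have $h(j/k)-B_k(j/k)\le\pi_{k,j}f(j/k)$. In particular, $D_k<1/e$.

(c) For $k\ge1$ and $p\in[0,1]$, we have $0\le h(p)-B_k(p)\le(\lambda-1)/(4k)$.

Call a size $k$ *small* if $(k-2)(3k-2)\le2\lambda$. The small sizes are $1,\dots,k_0$, where $2\le k_0\le2+\sqrt{2\lambda/3}$. The next inequality will let us handle them without optimization error.

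**Lemma 2 (Small sizes).** If $2\le k\le k_0$, then

$$
h(2/k)-h(1/k)\le\frac{1-B_k(1/k)}{k-1}.
$$

The remaining sizes are never the worst case. To quantify this, set

$$
\Delta^*=\Delta(\lambda,k_0),\qquad \mu_k=\min\{1,k/\lambda\},\qquad \sigma_k=10^{-5}M\mu_k.
$$

**Proposition 1 (Slack at all other sizes).** We have $\Delta^*\ge M/3.12$ and $\Delta^*\ge1/e-2/\sqrt\lambda$. For every $k>k_0$ and $j\in\{0,\dots,k\}$,

$$
h(j/k)-B_k(j/k)\le\Delta^*-2\sigma_k.
$$

In particular, $\Delta(\lambda,K)=\Delta^*$ for all $K\ge k_0$. If $\lambda<10$, then $k_0\le3$. Also, $D_3\le D_2$ exactly when $10\lambda^2-63\lambda-46\le0$, which includes $1<\lambda\le6$. These facts give the last column of Table 1.

## 5. The Fixed-Size Problem

Fix a run size $b$, and write $\psi=\psi_b$.

**Definition 1 (Certified curve).** A routine that returns a size-$b$ portfolio $\widehat{\boldsymbol m}$ *certifies* a concave function $\Gamma$ on $[0,1]$ if, whenever its calls are accurate with tolerance $\delta$,

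$$
\Pi(\widehat{\boldsymbol m})\ge\frac1n\sum_i\Gamma(p_i(q))-\gamma b\,c(q)-b\delta\qquad\text{for every }q. \tag{4}
$$

The *loss* of the certificate is $\mathcal L=\max_{0\le j\le b}\{\psi(j)-\Gamma(j/b)\}$.

For a size-$b$ portfolio $\boldsymbol m$, Jensen's inequality gives $\mathbb E\psi(R_i(\boldsymbol m))\le\Gamma(p_i(\boldsymbol m/b))+\mathcal L$. Hence (4) implies

$$
\Pi(\widehat{\boldsymbol m})\ge\Pi(\boldsymbol m)-\mathcal L-b\delta. \tag{5}
$$

### 5.1. One pricing call per slot

In this subsection, $\psi$ may be any nondecreasing concave curve with $\psi(0)=0$ and $\psi(b)=1$. Write $d_\ell=\psi(\ell)-\psi(\ell-1)$ and $\kappa_\ell=d_\ell-d_{\ell+1}$. AJW's curvature is $c_{\psi,b}=1-d_b/d_1$.

Decompose $\psi=\sum_\nu\varphi_\nu$ into finitely many nondecreasing concave pieces that vanish at zero. Give each piece an *anchor* $y_\nu\in(0,1)$, and define

$$
U^\nu_t(r)=\mathbb E\,\varphi_\nu\big(r+\mathrm{Bin}(b-t,y_\nu)\big),\qquad W_t^\nu(r)=U_t^\nu(r+1)-U_t^\nu(r).
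$$

Fill slots $t=1,\dots,b$ in order. Slot $t$ receives the workflow $g_t$ returned at the prices

$$
w_i^t=\frac1n\sum_\nu\mathbb E\,W_t^\nu(R_{i,t-1}), \tag{6}
$$

where $R_{i,t-1}$ counts the correct answers of $g_1,\dots,g_{t-1}$ on task $i$. Its distribution is computed from the known columns.

**Lemma 3 (Potential guarantee).** This routine certifies $\sum_\nu\Gamma_\nu$, where $\Gamma_\nu$ is the piecewise linear function through $(0,0)$, $(y_\nu,U_0^\nu(0))$ and $(1,\varphi_\nu(b))$.

We use two decompositions. The *anchored routine* has the single piece $\psi$ with anchor $1/b$, or any anchor if $b=1$. The *layered routine* uses

$$
\psi(r)=d_br+\sum_{\ell=1}^{b-1}\kappa_\ell\min\{r,\ell\}, \tag{7}
$$

with anchor $\ell/b$ for piece $\ell$ and any anchor for the linear piece.

**Proposition 2 (Loss with $b$ calls).**

(a) For a Plackett–Luce selector and $b\le k_0$, the anchored routine has loss $D_b$.

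(b) For every $\psi$ as above, the layered routine has loss at most

$$
(1-1/b)^{b-1}\max_j\{\psi(j)-j/b\}\ \le\ (1-1/b)^b\,c_{\psi,b}.
$$

(c) For a Plackett–Luce selector and $2500\sqrt\lambda<b\le5\lambda$, the layered routine has loss at most $\Delta^*-\sigma_b$.

Since $(1-1/b)^b<1/e$, running the layered routine at every size already improves (1), with $K(K+1)/2$ calls in total.

### 5.2. Mixtures for intermediate sizes

Return to the Plackett–Luce selector. The *mixture routine* builds probability vectors $q^1,\dots,q^T$. At step $t$, it sets $\eta=2/(t+1)$ and $v_i=p_i(q^{t-1})$, and requests a workflow $g_t$ at the prices

$$
w_i=\frac{B_b((1-\eta)v_i+\eta)-B_b((1-\eta)v_i)}{\eta\,nb}.
$$

It then sets $q^t=(1-\eta)q^{t-1}+\eta\,\boldsymbol e_{g_t}$, where $\boldsymbol e_g$ is the unit vector of $g$. The choice of $q^0$ is irrelevant, because $\eta=1$ at the first step. Finally, it derandomizes $b$ independent draws from $q^T$ by conditional expectations, which needs no further calls.

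**Proposition 3 (Mixture guarantee).** With $T$ calls, the mixture routine certifies $B_b-8Mb/(T+1)$.

The error grows linearly in $b$, although $|B_b''|$ can be of order $b^2$. This is what keeps the total number of calls linear in $\lambda$.

## 6. Optimization over an Implicit Workflow Class

Adjoin a *null workflow* with zero column and zero cost. The oracle extends to the enlarged class by replacing any answer of negative score with the null workflow. Deleting null slots from a portfolio never lowers its value. A routine for size $b$ can therefore also compete with slightly smaller portfolios.

**Algorithm 1.** The input includes a tolerance $\varepsilon\ge0$. Calls at size $b$ use the enlarged class and $\delta=\varepsilon/b$. Put $\bar b=\min\{K,\lceil2\lambda+2\rceil\}$ and $\beta=10^{-6}$.

1. Run the anchored routine at every size $b\le\min\{K,k_0\}$.
2. Form the grid $b_1=\bar b$, $b_{t+1}=\lceil(1-\beta)b_t\rceil-1$, keeping the terms larger than $k_0$. At a grid size $b\le2500\sqrt\lambda$, run the mixture routine with $T=\lceil8Mb/\sigma_b\rceil$. At any other grid size, run the layered routine.
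3. If $K>\bar b$, also run the mixture routine at size $\bar b$ with $T=64\bar b$.
4. Delete null slots. Return the best of these portfolios, the empty portfolio, and any feasible baseline supplied by the firm.

**Theorem 1 (Optimal implicit-class guarantee).** There is an absolute constant $C$ such that, for all $\lambda>1$, $\gamma\ge0$, $K\ge1$ and $\varepsilon\ge0$, Algorithm 1 makes at most $C\lambda$ calls. If they are accurate, its output satisfies

$$
\Pi(\widehat{\boldsymbol m})\ge\Pi(\boldsymbol m)-\Delta(\lambda,k(\boldsymbol m))-\varepsilon\qquad\text{for every feasible }\boldsymbol m\ne\boldsymbol 0. \tag{8}
$$

In particular,

$$
\Pi(\widehat{\boldsymbol m})\ge\mathrm{OPT}-\Delta(\lambda,K)-\varepsilon.
$$

Given a baseline of value at least $\underline V>0$, the output also satisfies

$$
\Pi(\widehat{\boldsymbol m})\ge\frac{\underline V}{\underline V+\Delta(\lambda,K)+\varepsilon}\,\mathrm{OPT}.
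$$

Suppose instead that each call is accurate with conditional probability at least $p_{\rm orc}>0$. For $\xi\in(0,1)$, repeat each call $\lceil p_{\rm orc}^{-1}\ln(C\lambda/\xi)\rceil$ times and keep the best answer. Then the same bounds hold with probability at least $1-\xi$.

## 7. The Limits of Pricing

We first record a simpler way to reach the same loss when the selector is of moderate strength, and then show that the loss cannot be lowered.

**Corollary 1 (Moderate selector strength).** If $\lambda\le6$ or $K\le k_0$, then (8) can be attained with $K(K+1)/2$ calls. It suffices to run the anchored routine at every small size and the layered routine at every other size up to $K$.

For the lower bounds we give the algorithm more power. It knows the names of all workflows and may randomize. A *query* is either an exact pricing call or a request for the column and cost of a named workflow. The output may use any workflow revealed by a query. Computation is unrestricted.

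For $p\in[0,1]^n$ and $c\ge0$, define

$$
\Phi(p,c)=\max_{0\le b\le K}\Big\{\frac1n\sum_iB_b(p_i)-\gamma bc\Big\}.
$$

This is the best value of independent answers with success probabilities $p$ and unit cost $c$.

**Proposition 4 (Complementarity can be hidden).** Fix $1\le k\le K$, counts $r_1,\dots,r_n\in\{0,\dots,k\}$, a cost $c\ge0$ and an integer $N>k$. For every algorithm making at most $T$ queries, there are a deterministic class of $N$ workflows of cost $c$ and an exact oracle with the following properties. The class contains a size-$k$ portfolio with correct counts $r_i$, and

$$
\mathbb E\,\Pi(\widehat{\boldsymbol m})\le\Phi(r/k,c)+2\lambda\sqrt{\frac{2\ln N}n}+\frac{kT}{N-k+1}.
$$

**Theorem 2 (Optimality of the loss and of the number of calls).** Let $\lambda>1$ and $K\ge2$.

(a) Fix $\gamma>0$ and $\varepsilon>0$. For all sufficiently large $n$, every algorithm making at most $\exp(\varepsilon^2n/(64\lambda^2))$ queries has a deterministic instance on which

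$$
\mathbb E\,\Pi(\widehat{\boldsymbol m})\le\mathrm{OPT}-\Delta(\lambda,K)+\varepsilon.
$$

(b) An algorithm with expected value at least $\mathrm{OPT}-\Delta(\lambda,K)$ on every instance needs more than $\min\{K,\lfloor\lambda\rfloor\}/8$ queries in the worst case.

The obstacle in (a) is informational. For $\lambda\le6$, the hidden portfolio is just a pair of workflows, which enumeration would find in an explicit pool.

The benchmark in Proposition 4 is attainable, so $\Phi$ describes what pricing can guarantee for each profile of correct counts and cost.

**Corollary 2 (Every profile).** For $\varepsilon\in(0,1)$, $O(\lambda^2/\varepsilon^3)$ exact calls yield a portfolio of value at least $\max_q\Phi(p(q),c(q))-\varepsilon$. When $\gamma=0$, this is at least $\mathrm{OPT}-(\lambda-1)/(4K)-\varepsilon$.

## 8. Stochastic Outcomes with Estimated Probabilities

Theorem 1 already allows random executions with known probabilities. AJW's Theorem 5 instead estimates each $a_{ig}$ by the mean $\widehat a_{ig}$ of $L_1$ executions, and assumes an oracle that is accurate for the estimated table. Their Section 7 shows that, with probability at least $1-\delta_1$, the estimated and true values of every feasible portfolio differ by at most

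$$
\varepsilon_{\rm est}=\min\Big\{1,\ K\sqrt{\ln(2n|\mathcal G|/\delta_1)/(2L_1)}\Big\}.
$$

Their oracle accepts prices indexed by $L_1^{nk}$ scenarios. At prices that are constant across scenarios, it is the oracle of Section 3.2 for $\widehat a$. Applying Theorem 1 to $\widehat a$, and their estimate to both the output and an optimum, gives the following.

**Corollary 3 (Estimated probabilities).** Run Algorithm 1 on $\widehat a$, with the repetitions of Theorem 1. With probability at least $1-\delta_1-\xi$, the true value of its output is at least

$$
\mathrm{OPT}-\Delta(\lambda,K)-\varepsilon-2\varepsilon_{\rm est}.
$$

Neither the scenario dual nor a second evaluation sample is needed.

## 9. Conclusion

The worst-case cost of accessing workflows through prices is $\Delta(\lambda,K)$. A number of calls proportional to selector strength secures this loss, and any fixed improvement takes exponentially many. We leave open whether one call per slot attains $\Delta$ for every $\lambda$, and what the optimal number of calls is when $K$ is much smaller than $\lambda$.

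## Appendix A. Binomial Facts

Let $e_j=(1+1/j)^j$, which increases in $j$. Cancelling factorials gives

$$
\frac{\pi_{k+1,j}}{\pi_{k,j}}=\frac{e_{k-j}}{e_k},\qquad \frac{\pi_{k,j+1}}{\pi_{k,j}}=\frac{e_j}{e_{k-j-1}}.
$$

Thus $\pi_{k,j}=\pi_{k,k-j}$ decreases in $k$, and it decreases in $j$ up to $k/2$. We use the values

$$
\pi_{k,1}=(1-1/k)^{k-1}>1/e,\qquad \pi_{3,1}=4/9,\qquad \pi_{5,2}=0.3456,\qquad \pi_{7,2}<0.3188.
$$

At size $b$, put $G(x,\ell)=\min\{x,\ell\}-x\ell/b$. This function of $x$ vanishes at $0$ and $b$, is linear on either side of $\ell$, and has maximum $G(\ell,\ell)=\ell(b-\ell)/b$.

Let $R\sim\mathrm{Bin}(b,\ell/b)$ have mass function $P$. Then

$$
(\ell-r)P(r)=(1-\ell/b)\big[(r+1)P(r+1)-rP(r)\big].
$$

Summing over $r<\ell$ gives de Moivre's identity $\mathbb E(\ell-R)^+=\pi_{b,\ell}G(\ell,\ell)$. Equivalently,

$$
\mathbb E\min\{R,\ell\}=\ell-\pi_{b,\ell}G(\ell,\ell),\qquad \mathbb E\,G(R,\ell)=(1-\pi_{b,\ell})G(\ell,\ell). \tag{9}
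$$

Finally, (7) at $r=b$ reads $bd_b+\sum_\ell\ell\kappa_\ell=1$. Hence

$$
\psi(j)-j/b=\sum_{\ell=1}^{b-1}\kappa_\ell G(j,\ell). \tag{10}
$$

## Appendix B. Proofs

### B.1. Proof of Lemma 1

(a) Put $s=ku$, so that $h(r/k)=(1+u)r/(r+s)$ and $f(1/k)=(1-1/k)/(1+s)$. Let $X_j\sim\mathrm{Bin}(j,1/k)$. Applying $\mathbb E[X_jF(X_j)]=(j/k)\,\mathbb EF(X_{j-1}+1)$ twice gives

$$
\frac{D_k}{1+u}=\frac1{1+s}-\mathbb E\frac1{1+s+X_{k-1}}
=\frac1{1+s}\,\mathbb E\frac{X_{k-1}}{1+s+X_{k-1}}
=f(1/k)\,\mathbb E\frac1{2+s+X_{k-2}}.
$$

The last expectation equals $\int_0^1\mathbb E(1-x)^{1+s+X_{k-2}}dx=I(k)$. Jensen's inequality gives its lower bound.

(b) Concavity gives $f(r/k)\ge f(j/k)G(r,j)/G(j,j)$. Take expectations under $\mathrm{Bin}(k,j/k)$ and use (9). The linear part of $h$ contributes no gap. For $j=1$, the bound is at most $(1-1/k)^k<1/e$.

(c) The lower bound is Jensen's inequality. For the upper bound, use

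$$
h(p)+h'(p)(x-p)-h(x)=\frac{(1+u)u(x-p)^2}{(p+u)^2(x+u)}\le\frac{(1+u)(x-p)^2}{(p+u)^2}.
$$

At $x=\mathrm{Bin}(k,p)/k$, the right side has mean $(1+u)p(1-p)/(k(p+u)^2)$. Since $p+u=(1+u)p+u(1-p)$, we have $(p+u)^2\ge4u(1+u)p(1-p)$. The mean is therefore at most $1/(4uk)$. ∎

### B.2. Proof of Lemma 2

With $s=ku$, Lemma 1(a) gives

$$
h(2/k)-h(1/k)=\frac{(1+u)s}{(1+s)(2+s)},\qquad 1-B_k(1/k)=\frac{1-1/k}{1+s}\big[s+(1+u)I(k)\big].
$$

The claim is thus equivalent to

$$
I(k)\ge\frac{ks}{2+s}-\frac s{1+u}=\frac{k(k-2)}{\lambda(2+s)}.
$$

By Lemma 1(a) and the definition of a small size,

$$
(2+s)I(k)\ge\frac{2+s}{3+s-2/k}\ge\frac{2k}{3k-2}\ge\frac{k(k-2)}\lambda.\qquad∎
$$

### B.3. Proof of Proposition 1

*Step 1: the derivative of $\ln I$.* For $t\ge2$, the logarithmic derivative in $t$ of the integrand of $I(t)$ is

$$
u\ln(1-x)+\ln(1-x/t)+\frac xt-\frac{x(2-x)}{t(t-x)}\ \le\ u\ln(1-x)-\frac{2x-x^2/2}{t^2},
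$$

where we used $\ln(1-z)\le-z-z^2/2$. The right side decreases in $x$.

The integrand divided by $(1-x)^{2+tu}$ is $(1-x/t)^{t-2}/(1-x)$, which increases in $x$. So the density proportional to the integrand stochastically dominates $X\sim\mathrm{Beta}(1,3+tu)$. For this variable,

$$
\mathbb E\ln(1-X)=-\frac1{3+tu},\qquad \mathbb E\big[2X-X^2/2\big]=\frac{2-1/(5+tu)}{4+tu}\ge\frac{1.8}{4+tu}.
$$

Therefore

$$
(\ln I)'(t)\le-\frac u{3+tu}-\frac{1.8}{t^2(4+tu)}\le-\frac1{1+tu}\Big(\frac u3+\frac{0.45}{t^2}\Big). \tag{11}
$$

*Step 2: consecutive sizes.* Let $k\ge3$. From $\ln z\le z-1$ and from integrating (11) over $[k-1,k]$,

$$
\ln\frac{f(1/k)}{f(1/(k-1))}\le\frac{1-(k^2-3k+1)u}{k(k-2)(1+ku)},\qquad
\ln\frac{I(k)}{I(k-1)}\le-\frac1{1+ku}\Big(\frac u3+\frac{0.45}{k(k-1)}\Big).
$$

Adding these yields

$$
\ln\frac{D_k}{D_{k-1}}\le\frac{P_k-uQ_k}{k(k-2)(1+ku)},\qquad P_k=0.55+\frac{0.45}{k-1},\quad Q_k=\frac{4k^2-11k+3}3.
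$$

Each of the inequalities

$$
Q_k\ge\tfrac23k(k-2),\qquad \tfrac54Q_k\ge\tfrac12(3k^2-8k+2)
$$

is equivalent to $(2k-1)(k-3)\ge0$, so both hold. By the first,

$$
(\lambda-1)P_k\le\tfrac{31}{32}Q_k\quad\Longrightarrow\quad\ln\frac{D_k}{D_{k-1}}\le-\frac1{48(\lambda-1+k)}. \tag{12}
$$

If $k>k_0$, then $\lambda-1<\frac12(3k^2-8k+2)\le\frac54Q_k$. Since $P_k\le31/40$, the hypothesis of (12) holds.

When $k_0\ge40$, the hypothesis also holds for every $k>0.9k_0$. Indeed, $\lambda<1.5k_0^2<1.86k^2$, while $P_k\le0.57$ and $Q_k\ge1.2k^2$.

Let $k_1=k_0$ if $k_0<40$, and $k_1=\lfloor0.9k_0\rfloor$ otherwise. For $k>k_0$ we have $k-k_1\ge k/40$ and $k/(\lambda-1+k)\ge\mu_k/2$. Summing (12) from $k_1+1$ to $k$ gives

$$
D_k\le D_{k_1}e^{-\mu_k/3840}\le\Delta^*(1-\mu_k/7680)\qquad(k>k_0). \tag{13}
$$

In particular, $D_k\le\Delta^*$ for every $k$.

*Step 3: lower bounds on $\Delta^*$.* Let $x$ be an integer nearest to $\sqrt\lambda$, and let $k=x+1$. Then $k(k-3)=(x-\frac12)^2-\frac94\le\lambda-1$. Hence $3+ku-2/k\le3(1+u)$, and Lemma 1(a) gives $D_k\ge f(1/k)/3$. Moreover,

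$$
\frac M{f(1/k)}=1+\frac{(x-\sqrt\lambda)^2}{x(1+\sqrt\lambda)^2}\le1.04.
$$

For $x=1$, the last inequality follows from $\sqrt\lambda\le3/2$. For $x\ge2$, it follows from $\sqrt\lambda\ge3/2$ and $|x-\sqrt\lambda|\le1/2$. Thus $\Delta^*\ge M/3.12$.

Next take $k=\lceil\sqrt\lambda\rceil$. Since $B_k(1/k)\le1-(1-1/k)^k$ and $1-h(1/k)\le(k-1)/\lambda$,

$$
\Delta^*\ge D_k\ge\frac1e-\frac1k-\frac{k-1}\lambda\ge\frac1e-\frac2{\sqrt\lambda}.
$$

*Step 4: the remaining counts.* The gap is zero at $j=0$ and $j=k$. For $2\le j\le k-1$, apply Lemma 1(b) and Appendix A in three cases.

- If $j/k\ge1/2$, then $f(j/k)\le f(1/2)=2D_2$. The gap is at most $2\pi_{3,1}D_2=\frac89D_2$.
- If $1/3\le j/k<1/2$, then $k\ge5$. Since $f(p)/(1-p)$ increases, $f(j/k)\le\frac43f(1/2)$. The gap is at most $\frac83\pi_{5,2}D_2<0.93D_2$.
- If $j/k<1/3$, then $k\ge7$. The gap is at most $\pi_{7,2}M\le0.3188\cdot3.12\,\Delta^*<0.995\Delta^*$.

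Together with (13), every gap at a size $k>k_0$ is at most $\Delta^*-\Delta^*\mu_k/7680$. Because $\Delta^*\ge M/3.12$, this is at most $\Delta^*-2\sigma_k$. ∎

### B.4. Proof of Lemma 3

Fix a piece and omit its index. Each $W_t$ is nonnegative and nonincreasing, and $U_{t-1}(r)=U_t(r)+yW_t(r)$. For $z\in\{0,1\}^b$ with partial sums $r_t$, it follows that

$$
U_t(r_t)-U_{t-1}(r_{t-1})=W_t(r_{t-1})(z_t-y).
$$

Put $S(z)=\sum_tW_t(r_{t-1})$. Telescoping gives, for every $p\in[0,1]$,

$$
\varphi(r_b)-\sum_tW_t(r_{t-1})(z_t-p)=U_0(0)+(p-y)S(z). \tag{14}
$$

The sum $S(z)$ is largest for the all-zero sequence and smallest for the all-one sequence. Evaluating (14) on those sequences at $p=y$ shows that

$$
\frac{\varphi(b)-U_0(0)}{1-y}\le S(z)\le\frac{U_0(0)}y.
$$

These bounds are the right and left slopes of $\Gamma_\nu$. So $\Gamma_\nu$ is concave, and the right side of (14) is at least $\Gamma_\nu(p)$.

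Now fix the returned workflows $g_1,\dots,g_b$. Apply (14) to their execution outcomes on task $i$, with $p=p_i(q)$. The outcome in slot $t$ is independent of $R_{i,t-1}$. Taking expectations, summing over pieces and averaging over tasks gives

$$
\frac1n\sum_i\mathbb E\psi(R_{i,b})\ge\frac1n\sum_{i,\nu}\Gamma_\nu(p_i(q))+\sum_t\sum_iw_i^t\big(a_{ig_t}-p_i(q)\big).
$$

By (2), the last sum is at least $\gamma\sum_tc_{g_t}-\gamma bc(q)-b\delta$. This is (4). ∎

### B.5. Proof of Proposition 2

At $b=1$, both routines certify $\Gamma(p)=p$, and the loss is zero. Assume $b\ge2$.

(a) The difference $\psi(j)-\Gamma(j/b)$ is $0$ at $j=0$ and $D_b$ at $j=1$. For $j\ge1$, its increment is

$$
d_{j+1}-\frac{1-B_b(1/b)}{b-1}.
$$

This is nonpositive, by $d_{j+1}\le d_2$ and Lemma 2.

(b) The linear piece of (7) loses nothing. For piece $\ell$, the difference $\kappa_\ell\min\{j,\ell\}-\Gamma_\ell(j/b)$ vanishes at $0$ and $b$ and is linear on either side of $\ell$. Its value at $\ell$ is given by (9). Consequently,

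$$
\psi(j)-\Gamma(j/b)=\sum_\ell\pi_{b,\ell}\,\kappa_\ell\,G(j,\ell). \tag{15}
$$

The first bound follows from $\pi_{b,\ell}\le\pi_{b,1}$ and (10). For the second, use $G(j,\ell)\le\ell(1-1/b)$ and $d_1\ge1/b$ in (10):

$$
\psi(j)-j/b\le(1-1/b)(1-bd_b)\le(1-1/b)\,c_{\psi,b}.
$$

(c) In (15), $\pi_{b,\ell}\le\pi_{b,2}$ except at $\ell=1$ and $\ell=b-1$. For these two terms, $G\le1$ and $\kappa_1+\kappa_{b-1}\le d_1$. By (10), the loss is at most

$$
\pi_{b,2}+(\pi_{b,1}-\pi_{b,2})d_1=\pi_{b,1}-(\pi_{b,1}-\pi_{b,2})(1-d_1).
$$

Since $b\ge7$, we have $\pi_{b,1}\le1/e+1/b$ and $\pi_{b,1}-\pi_{b,2}>0.048$. Also, $1-d_1=(b-1)/(\lambda+b-1)\ge\mu_b/4$. By Proposition 1, the loss is at most

$$
\Delta^*+\frac3{\sqrt\lambda}-0.012\mu_b.
$$

Finally, $\mu_b\ge b/(5\lambda)\ge500/\sqrt\lambda$. The loss is therefore at most $\Delta^*-0.006\mu_b\le\Delta^*-\sigma_b$. ∎

### B.6. Proof of Proposition 3

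Write $B=B_b$. This function is increasing and concave, and $0\le B(x)-x\le M$. For $b\ge2$,

$$
-B''(x)=b(b-1)\sum_{\ell=1}^{b-1}\kappa_\ell\,\mathbb P\{\mathrm{Bin}(b-2,x)=\ell-1\}
=\sum_{\ell=1}^{b-1}\frac{\kappa_\ell\,\ell(b-\ell)}{x(1-x)}\,\mathbb P\{\mathrm{Bin}(b,x)=\ell\}.
$$

Equation (10) at $j=\ell$ gives $\kappa_\ell\,\ell(b-\ell)\le Mb$. Hence

$$
-B''(x)\le\min\Big\{Mb^2,\ \frac{Mb}{x(1-x)}\Big\}, \tag{16}
$$

which is trivial for $b=1$.

Let $A$ be the affine function that agrees with $B$ at $(1-\eta)v$ and $(1-\eta)v+\eta$. We claim that

$$
B(x)-A(x)\le Mb\eta\quad(0\le x\le1),\qquad B(v)-A(v)\le Mb\eta^2. \tag{17}
$$

Outside the interval between the two points, $B\le A$. Inside it, $B-A\le\min\{M,\ Mb^2\eta^2/8\}\le Mb\eta$. This proves the first claim.

The second claim is immediate for $v\in\{0,1\}$. Otherwise, let $Y=(1-\eta)v+\eta Z$ with $Z\sim\mathrm{Bernoulli}(v)$, so that $\mathbb EY=v$ and $A(v)=\mathbb EB(Y)$. Let $H$ be the binary entropy in nats. By (16), $B-MbH$ is convex. Bounding the Bernoulli relative entropy by the chi-squared divergence,

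$$
B(v)-\mathbb EB(Y)\le Mb\big(H(v)-\mathbb EH(Y)\big)=Mb\,\mathbb E\,\mathrm{KL}(Y\|v)\le Mb\,\frac{\mathbb E(Y-v)^2}{v(1-v)}=Mb\eta^2.
$$

Put $F(q)=\frac1n\sum_iB(p_i(q))-\gamma bc(q)$, and let $A_i$ be the affine function for $v=v_i$. Its slope is $nbw_i$. Concavity gives

$$
B(p_i(q^t))\ge(1-\eta)A_i(v_i)+\eta A_i(a_{ig_t}).
$$

Applying (2) and then (17), we obtain for every $q$

$$
F(q^t)\ge(1-\eta)F(q^{t-1})+\eta\big(F(q)-b\delta\big)-2Mb\eta^2.
$$

For $E_t=F(q)-b\delta-F(q^t)$, this implies $t(t+1)E_t\le(t-1)tE_{t-1}+8Mb$. Hence $E_T\le8Mb/(T+1)$.

Under $b$ independent draws from $q^T$, the correct count on task $i$ is $\mathrm{Bin}(b,p_i(q^T))$. The expected net value is therefore $F(q^T)$. Fix the draws one at a time, each time maximizing the conditional expectation over the support of $q^T$. The resulting portfolio has value at least $F(q^T)$. ∎

### B.7. Proof of Theorem 1

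Let $\boldsymbol m$ be a feasible portfolio of size $k\ge1$.

*Case 1: $k\le k_0$.* Proposition 2(a) and (5) give (8).

*Case 2: $k_0<k\le\bar b$.* Here $\Delta(\lambda,k)=\Delta^*$. Let $b$ be the smallest grid size with $b\ge k$. Then $b-k\le\beta b$ and $b\le2\lambda+3\le5\lambda$. The routine run at $b$ in Step 2 has loss at most $\Delta^*-\sigma_b$. For the mixture routine this follows from Propositions 1 and 3, and for the layered routine from Proposition 2(c).

Pad $\boldsymbol m$ with $b-k$ null slots. For $1\le j\le k$,

$$
h(j/k)-h(j/b)=h(j/k)\,\frac{(b-k)u}{j+bu}\le\frac{b-k}{b+\lambda-1}\le\beta\mu_b.
$$

If $\lambda\ge2$, then $M>0.1$, so padding lowers the value by at most $\beta\mu_b\le\sigma_b$. If $\lambda<2$, then $b\le6$, so $b=k$ and there is no padding. Applying (5) to the padded portfolio gives (8).

*Case 3: $k>\bar b$.* Now $\bar b\ge2(\lambda+1)$. Since $M\le4D_2$, Lemma 1(c) and Proposition 3 show that Step 3 certifies a curve with

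$$
\Gamma\ge h-\frac{\lambda-1}{4\bar b}-\frac M8\ge h-D_2.
$$

Take $q=\boldsymbol m/k$ in (4). By Jensen's inequality and $\bar b<k$,

$$
\Pi(\boldsymbol m)\le\frac1n\sum_ih(p_i(q))-\gamma\bar b\,c(q).
$$

This gives (8) in the last case.

*Number of calls.* Step 1 uses at most $k_0(k_0+1)/2=O(\lambda)$ calls. Every grid size exceeds $\sqrt{2\lambda/3}$, and $b_{t+1}<(1-\beta)b_t$. So the number of grid sizes up to $2500\sqrt\lambda$ is bounded by an absolute constant. Each of them uses $\lceil8\cdot10^5\max\{b,\lambda\}\rceil=O(\lambda)$ calls. The layered runs use at most $\sum_tb_t\le\bar b/\beta=O(\lambda)$ calls, and Step 3 uses $64\bar b$.

*Remaining claims.* The multiplicative bound follows, as in AJW, from $\max\{\underline V,x-d\}\ge\underline Vx/(\underline V+d)$ for $x,d\ge0$. A batch of $L$ repetitions contains no accurate answer with conditional probability at most $e^{-p_{\rm orc}L}$. A union bound over at most $C\lambda$ batches completes the proof. ∎

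### B.8. Proof of Corollary 1

Small sizes are covered by Proposition 2(a), so assume $\lambda\le6$ and $b>k_0$. By Proposition 2(b), the loss is at most $\pi_{b,1}M$. The ratio $M/D_2=4(\lambda+1)/(1+\sqrt\lambda)^2$ increases in $\lambda$.

If $\lambda<3.5$, then $\pi_{b,1}\le4/9$ and $M/D_2<2.19<9/4$. If $3.5\le\lambda\le6$, then $b\ge4$, so $\pi_{b,1}\le27/64$, while $M/D_2<2.36<64/27$. In both cases the loss is at most $D_2$, and (5) gives (8). ∎

### B.9. Proof of Proposition 4

Put $p_i=r_i/k$. Choose distinct names $g_1,\dots,g_k$ uniformly from $\{1,\dots,N\}$, and call these workflows *planted*. Independently for each task $i$, let a uniformly random set of $r_i$ planted workflows be correct. All other entries $a_{ig}$ are independent $\mathrm{Bernoulli}(p_i)$ variables. The oracle breaks ties using independent continuous priorities, drawn once.

*The planted workflows are rarely revealed.* Let run $j$ be the run, with the same random seed, in which the planted workflows other than $g_j$ are deleted. It stops if the algorithm names a deleted workflow. If $g_j$ is the first planted workflow revealed in the true run, then run $j$ agrees with the true run up to that query and also reveals $g_j$.

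Condition on the deleted names. The remaining $N-k+1$ columns and priorities are independent and identically distributed, and $g_j$ is uniform among their names, independently of these data. Run $j$ depends only on these data and the seed, and it reveals at most $T$ workflows. It therefore reveals $g_j$ with probability at most $T/(N-k+1)$. So the true run reveals some planted workflow with probability at most $kT/(N-k+1)$.

*The other workflows have little complementarity.* Condition on the planted names. Let $q$ range over nonnegative vectors of total mass at most one on the unplanted workflows, and put

$$
Z=\sup_q\frac1n\sum_i\big[h(p_i(q))-\mathbb Eh(p_i(q))\big]\ge0.
$$

Let $\epsilon_i$ be independent uniform signs. The rows are independent and $h$ is $\lambda$-Lipschitz. The standard symmetrization, contraction and sub-Gaussian maximal inequalities (Boucheron et al. 2013, Chapters 11 and 2) give, in that order,

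$$
\mathbb EZ\le2\,\mathbb E\sup_q\frac1n\sum_i\epsilon_ih(p_i(q))
\le2\lambda\,\mathbb E\sup_q\frac1n\sum_i\epsilon_ip_i(q)
\le2\lambda\sqrt{\frac{2\ln N}n}.
$$

In the last step, the supremum is attained at one of at most $N$ vertices.

Fix a size-$b$ portfolio $\boldsymbol m$ of unplanted workflows. For concave $\varphi$ and independent copies $X_1,\dots,X_m$ of a Bernoulli variable,

$$
\mathbb E\varphi(y+X_1+\dots+X_m)\ge\frac1m\sum_{l=1}^m\mathbb E\varphi(y+mX_l)=\mathbb E\varphi(y+mX_1).
$$

Applying this to one workflow at a time gives $\mathbb Eh(p_i(\boldsymbol m/b))\le B_b(p_i)$. Thus every portfolio of unplanted workflows has value at most $\Phi(p,c)+Z$.

Every portfolio has value at most one, and $\Phi+Z\ge0$. The claimed bound therefore holds on average over the random instance, and hence for some instance. ∎

### B.10. Proof of Theorem 2

(a) We first show that $B_b(p)$ is increasing and concave in the integer $b\ge0$, for $p\in(0,1)$. Give each correct answer an exponential clock of rate $\lambda$ and each wrong answer a clock of rate one. Choosing the first clock to ring implements the selector. One answer survives to time $t$ with probability

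$$
S(t)=pe^{-\lambda t}+(1-p)e^{-t}.
$$

Given that it rings at time $t$, it is correct with probability

$$
\rho(t)=\frac{\lambda pe^{-\lambda t}}{\lambda pe^{-\lambda t}+(1-p)e^{-t}},
$$

which decreases in $t$. For $b\ge1$, integration by parts gives

$$
B_b(p)=\int_0^\infty\rho\;d(-S^b)=\rho(0)-\int_0^\infty S(t)^b\,|\rho'(t)|\,dt.
$$

This is increasing and concave in $b$. Both properties extend to $b=0$, because $B_1(p)=p$ and $B_2(p)\le2p$.

Choose $k\in\{2,\dots,K\}$ with $D_k=\Delta(\lambda,K)$. In Proposition 4, take $r_i=1$ for every $i$, and set

$$
\gamma c=B_k(1/k)-B_{k-1}(1/k).
$$

By concavity, $b=k$ attains the maximum in $\Phi$. The planted portfolio therefore shows that

$$
\mathrm{OPT}\ge h(1/k)-\gamma kc=\Phi+\Delta(\lambda,K).
$$

Take $N=\lfloor\exp(\varepsilon^2n/(32\lambda^2))\rfloor$. The first error term in Proposition 4 is at most $\varepsilon/2$. For $T\le\exp(\varepsilon^2n/(64\lambda^2))$, the second tends to zero as $n\to\infty$.

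(b) Take $n=k=\min\{K,\lfloor\lambda\rfloor\}$ and $k$ workflows of zero cost, each solving one distinct task. Then $\mathrm{OPT}\ge h(1/k)>1/2$. After $T$ queries, the output has value at most $T/k$. Since $\Delta<1/e$, the guarantee requires $T>(1/2-1/e)k>k/8$. ∎

### B.11. Proof of Corollary 2

Let $b^*=\lceil\lambda/\varepsilon\rceil$. Run the mixture routine with $T=\lceil16b/\varepsilon\rceil$ at every size $b\le\min\{K,b^*\}$, and return the best result or the empty portfolio. This takes $O(\lambda^2/\varepsilon^3)$ calls.

By Proposition 3, the output is within $\varepsilon/2$ of each term of $\Phi(p(q),c(q))$ with $b\le b^*$. For $b>b^*$, Lemma 1(c) gives $B_b\le h\le B_{b^*}+\varepsilon/4$, and size $b^*$ costs no more. This proves the first claim.

If $\gamma=0$, take $q=\boldsymbol m/k(\boldsymbol m)$ for a nonempty optimal portfolio $\boldsymbol m$, and take $b=K$ in $\Phi$. Lemma 1(c) and Jensen's inequality give $\Phi\ge\mathrm{OPT}-(\lambda-1)/(4K)$. ∎
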